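# Vines without the proximity condition – which conditional rank correlations can be specified together

Claude

*Autonomous unpublished manuscript*

Keywords: conditional rank correlation, copula, vine, consistency, information, convex integration.

Mathematics Subject Classification: 62H05, 62H20, 62E10, 62B10.

**Abstract**

A regular vine allows one (conditional) rank correlation to be chosen freely for each pair of variables. More general vines can carry inconsistent specifications. We determine exactly which specifications are realised by a positive density.

Suppose that for every set of variables, and every value of those variables, a rank correlation matrix is given for the remaining ones, depending measurably on that value. One positive density has all of these as its conditional rank correlation matrices if and only if almost every matrix, taken separately, lies in the interior of the set of rank correlation matrices. Thus no restriction links different conditioning sets. If the data are continuous or real analytic on the closed unit cube, the copula density can be taken to be so too. It follows that correlations in $(-1,1)$ can be chosen freely precisely when the pairs sharing a conditioning set form no cycle. This allows $(n-2)2^{n-1}+1$ free choices in place of $\binom n2$.

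We also characterize the constraint sets for which the information needed to realise a weak specification is quadratic in its size. For these sets, which include regular vines, every sufficiently weak specification has a unique minimum information realisation.

## 1. Introduction

In uncertainty analysis a joint distribution often has to be built from marginals and a list of rank correlations supplied by experts. Bedford and Cooke [1] introduced vines so that this list could include conditional rank correlations, possibly varying with the values of the conditioning variables. On a regular vine these can be chosen without joint restrictions.

Vines are defined much more generally in [1], where inconsistency is identified as the main obstacle to using the general definition. An expert might assess the correlation of $X_1$ and $X_2$ both unconditionally and given $X_3$. Two experts might answer questions belonging to different regular vines. For normal variables such answers are tied together by the recursion for partial correlations, and the answers on one regular vine determine all the others. One would expect some of these ties to survive for general distributions, at least as inequalities.

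In this paper we show that none survives. For positive densities, the only restriction is that each conditional rank correlation matrix must be possible when considered alone. This holds for all conditioning sets simultaneously, and for arbitrary measurable dependence on the conditioning values. Smoothness does not restore any ties. For example, there is a strictly positive, real analytic copula density on $[0,1]^3$ whose three rank correlations equal $0.99$, and whose three conditional rank correlations equal $-0.99$ at every value of the conditioning variable. In both inconsistent vines of [1, Figures 5 and 6] the conflicting constraints share a conditioning set. For rank correlations of positive densities, this is the only kind of conflict there is.

The price of this freedom is paid in information. On a regular vine, correlations of size $t$ can be realised with information of order $t^2$. We find the exact condition on a constraint set for this to hold. When it fails, some specifications need information of order at least $t$.

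Section 2 collects the facts we need about rank correlation. Section 3 writes any positive continuous density as the average of a loop of densities with nearly prescribed rank correlations. Section 4 makes such a loop visible only to someone who knows all the variables of one conditioning set. An exact correction then gives the continuous and analytic results (Theorem 1). Section 5 treats measurable specifications (Theorem 2), and Section 6 deduces the criterion for general vines. Section 7 deals with minimum information (Theorem 3). It also shows that choosing the minimum information copula on each edge, as in [1], need not be optimal when the correlations are not constant.

Free specifications with at most one constraint per pair were given by Joe [7], by Bedford and Cooke [1], and for belief nets by Hanea, Kurowicka and Cooke [5]. Which single matrices are rank correlation matrices is studied in [3, 14, 15]. Pearl [10] and Dai and Wang [2] reverse the sign of an association repeatedly along one chain of conditioning sets. The sensitivity of conditional dependence to the fine structure of a distribution is used by Mroz, Fuchs and Trutschnig [8], who show that simplified copulae are dense, and by Shah and Peters [12] in testing conditional independence. The use of rapidly traversed loops, and the iteration in Section 5, are adapted from the convex integration of Nash [9] and Gromov [4]. Minimum information under linear constraints is treated in [11]. Uniqueness under a weak nonlinear constraint is proved for bivariate checkerboard copulae in [13].

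## 2. Definitions and Preliminaries

Let $N=\{1,\dots,n\}$, $d=\binom n2$ and $Q_A=[0,1]^A$. Conditional rank correlations are unchanged by increasing transformations of the variables, so we take all one-dimensional marginals to be uniform. For a density $p$ on $Q_N$, we write $p_K$ for the marginal density of $X_K$, and $p_{|x_K}$ for the density of $X_{K^c}$ given $X_K=x_K$. The $L^1$ norm is $\|\cdot\|_1$. Distances between copulae are uniform distances between distribution functions.

For a density $\nu$ on $\mathbb R^A$, let $\rho(\nu)=(\rho_{ij}(\nu))$ be its rank correlation matrix. We regard it as a vector indexed by the pairs in $A$, with maximum norm $|\cdot|$. The rank correlation matrices of all copulae on $Q_A$ form a compact convex set $\mathcal S_A$, with interior $\mathcal S_A^\circ$. For $\#A\le9$, $\mathcal S_A^\circ$ is the set of positive definite correlation matrices [3]. For $\#A\ge10$ it is smaller [14, 15].

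**Definition 1** (full specification). A *full specification* consists of a measurable function $R_K$ on $Q_K$ for each $K\subset N$ with $\#K\le n-2$, whose values are vectors indexed by the pairs in $K^c$. A copula density $p$ *realises* it if $\rho(p_{|X_K})=R_K(X_K)$ almost surely for every $K$.

We list these sets as $K_0=\emptyset,K_1,\dots,K_\ell$, in order of nondecreasing size. If $L$ comes before $K$, then $L\not\supset K$.

Put $\varphi(u)=\sqrt3(2u-1)$ and $\varphi_{ij}(u)=\varphi(u_i)\varphi(u_j)$. The $\varphi_{ij}$ are orthonormal, are bounded by 3, and have zero one-dimensional marginals. Adding $s\varphi_{ij}$ to a copula density adds $s$ to $\rho_{ij}$ and leaves the other entries unchanged.

Let $S_i=2F_i-1$, where $F_i$ is the $i$th marginal distribution function of $\nu$. As in [6],

$$\rho_{ij}(\nu)=3\int S_iS_j\,d\nu=\int k_{ij}\,d\nu^{\otimes3},\qquad k_{ij}(u,v,w)=3\,\mathrm{sgn}(u_i-v_i)\,\mathrm{sgn}(u_j-w_j).\tag{2.1}$$

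**Definition 2** (influence function). The *influence function* of $\rho_{ij}$ at $\nu$ is

$$\psi^\nu_{ij}(u)=\iint\big[k_{ij}(u,v,w)+k_{ij}(v,u,w)+k_{ij}(v,w,u)\big]\,d\nu(v)\,d\nu(w)-3\rho_{ij}(\nu).$$

It is continuous, is bounded by 12, and has mean zero under $\nu$. It has the form

$$\psi_{ij}^\nu(u)=3S_i(u_i)S_j(u_j)+(\text{function of }u_i)+(\text{function of }u_j).\tag{2.2}$$

Expanding the cubic expression (2.1) gives

$$\Big|\rho_{ij}(\nu')-\rho_{ij}(\nu)-\int\psi_{ij}^\nu\,d\nu'\Big|\le15\,\|\nu'-\nu\|_1^2.\tag{2.3}$$

We use two standard continuity properties. First, the copula of $\nu$, $\rho(\nu)$ and $\psi^\nu$ (in the uniform norm) are Lipschitz functions of $\nu\in L^1$, with constants depending only on $n$. Second, all three converge uniformly when densities converge weakly to a density.

**Lemma 1.** *For every density $\nu$ on $\mathbb R^A$ we have $\rho(\nu)\in\mathcal S_A^\circ$.*

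Proof: Let $U$ have the copula of $\nu$, and suppose $\rho(\nu)$ is a boundary point. Then $U$ maximizes a nonzero linear form $\sum b_{ij}EU_iU_j$ over all copulae. Say $b_{12}\ne0$. Given the other coordinates, replace the law of $(U_1,U_2)$ by the monotone coupling of its conditional marginals, increasing if $b_{12}>0$ and decreasing otherwise. No other bivariate marginal changes. The original conditional law has a density, so it differs from this coupling. By Hoeffding's covariance formula $b_{12}EU_1U_2$ strictly increases, a contradiction. □

**Lemma 2.** *Let $\Omega$ be a compact metric space and $R:\Omega\to\mathcal S_A^\circ$ continuous. There are copula densities $c_\omega$, positive and jointly continuous on $\Omega\times Q_A$, with $\rho(c_\omega)=R(\omega)$. If $C_\omega$ is a continuous family of copulae with rank correlations $R(\omega)$, and $\delta>0$, then the copula with density $c_\omega$ can be taken within $\delta$ of $C_\omega$.*

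Proof: Copulae with positive continuous densities are dense, as one sees by mixing Bernstein approximations with the independent copula. Their rank correlation matrices therefore form a convex dense subset of $\mathcal S_A$, which must contain $\mathcal S_A^\circ$. This gives a suitable density at any one point $\omega_0$.

To make it close to $C_{\omega_0}$, take a small $s>0$ and a positive continuous $c$ very close to $C_{\omega_0}$. Use $(1-s)c+sc'$, where $\rho(c')=R(\omega_0)+(1-s)(R(\omega_0)-\rho(c))/s$.

Extend the choice to nearby $\omega$ by adding $\sum(R_{ij}(\omega)-R_{ij}(\omega_0))\varphi_{ij}$. All the requirements are convex, so a partition of unity completes the proof. □

## 3. Loops of conditional distributions

In this section and the next we fix a full specification in which every $R_K$ is continuous with values in $\mathcal S^\circ_{K^c}$. Lemma 2 gives reference densities $c^K_\omega$, $\omega\in Q_K$. Choose $\alpha>0$ with $c_\omega^K\ge2\alpha$ for all $K$ and $\omega$. Then choose $\eta$ with

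$$0<\eta\le1/10,\qquad39\,d\,\eta\le\alpha.$$

It is essential that the constants in parts 1 and 3 of the next lemma depend on neither $\nu_\omega$ nor $\varepsilon$.

**Lemma 3.** *Let $K\neq\emptyset$ and $A=K^c$. Let $\nu_\omega$, $\omega\in Q_K$, be positive and jointly continuous probability densities on $Q_A$, and let $\varepsilon>0$. There are probability densities $\nu_{\omega,t}$ and functions $\beta^{ab}_{\omega,t}$ on $Q_A$, one for each pair $ab$ in $A$, which are jointly continuous and have period one in $t$, such that:*

1. *$\int_0^1\nu_{\omega,t}\,dt=\nu_\omega$ and $\nu_{\omega,t}\ge\frac\eta2\nu_\omega$.*
2. *$|\rho(\nu_{\omega,t})-R_K(\omega)|<\varepsilon$. The copula of $\nu_{\omega,t}$ is at distance less than $C_n\eta$ from that of $c^K_\omega$, where $C_n$ depends only on $n$.*
3. *$\beta^{ab}_{\omega,t}$ has zero one-dimensional marginals, and $|\beta^{ab}_{\omega,t}|\le(5/\alpha)\,\nu_{\omega,t}$.*
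4. *Writing $\psi^{\omega,t}$ for the influence function at $\nu_{\omega,t}$, we have for every pair $ij$*

$$\sum_{ab}\Big|\int\psi_{ij}^{\omega,t}\beta^{ab}_{\omega,t}-1_{ij=ab}\Big|<\varepsilon,\qquad\sum_{ab}\int_0^1\Big|\int\psi_{ij}^{\omega,t}\beta^{ab}_{\omega,t'}\Big|\,dt'<\varepsilon.$$

Proof: The density $\nu_{\omega,t}$ will put mass $1-\eta$ on a small cube that moves with $t$, and mass $\eta$ on a fixed background.

We first allow for the effect of the background. With $S_i$ referring to $\nu_\omega$, and $w\in Q_A$, put $S_{i,w}(y)=(1-\eta)\,\mathrm{sgn}(y_i-w_i)+\eta S_i(y_i)$ and

$$H_{ij}(\omega,w)=3(1-\eta)\eta^2S_i(w_i)S_j(w_j)+3\eta\int S_{i,w}S_{j,w}\,d\nu_\omega.$$

Then $H$ is continuous and $|H|\le6\eta$. Hence $R'=(R_K(\omega)-H)/(1-\eta)^3$ is within $13\eta$ of $R_K(\omega)$. So

$$c_{\omega,w}=c_\omega^K+\sum(R'-R_K(\omega))_{ij}\,\varphi_{ij}$$

is a copula density, bounded below by $\alpha$, with rank correlations $R'$.

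Let $g(u)=6u(1-u)$ on $[0,1]$ and $g=0$ elsewhere, and let $G$ be its distribution function. For $h>0$ and $w\in[0,1-h]^A$ put $z_i=(y_i-w_i)/h$ and $G(z)=(G(z_i))_{i\in A}$. Define

$$q_{\omega,w}(y)=c_{\omega,w}(G(z))\prod_i\frac{g(z_i)}h,\qquad\beta_w^{ab}(y)=\frac{\varphi_{ab}(G(z))}{(1-\eta)^2}\prod_i\frac{g(z_i)}h.$$

Let $\pi_\omega$ be $\nu_\omega$ conditioned on $[0,1-h]^A$, and let $\bar q_\omega=\int q_{\omega,w}\,d\pi_\omega(w)$. All error terms below refer to $h\to0$ and are uniform in the other variables.

Only points $w$ within $h$ of $y$ contribute to $\bar q_\omega(y)$. For these, positivity and uniform continuity give $\nu_\omega(w)c_{\omega,w}\le(1+o(1))\,\nu_\omega(y)c_{\omega,y}$. Integrating over $w$ gives $\bar q_\omega\le(1+o(1))\nu_\omega$. Both are probability densities, so also $\|\bar q_\omega-\nu_\omega\|_1\to0$. For small $h$, the background $b_\omega=\nu_\omega-(1-\eta)\bar q_\omega$ therefore satisfies

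$$\tfrac\eta2\nu_\omega\le b_\omega\le\nu_\omega,\qquad\|b_\omega-\eta\nu_\omega\|_1\to0.$$

Let $W$ be a continuous closed curve carrying Lebesgue measure on $[0,1]$ to the uniform distribution on $[0,1-h]^A$. A Hilbert curve run forwards and then backwards will do. Reparametrize it by $t=\int_0^s\nu_\omega(W)\big/\int_0^1\nu_\omega(W)$. This gives a jointly continuous loop $w_\omega(t)$, which has distribution $\pi_\omega$ when $t$ is uniform. With $w=w_\omega(t)$, set

$$\nu_{\omega,t}=(1-\eta)q_{\omega,w}+b_\omega,\qquad\beta^{ab}_{\omega,t}=\beta^{ab}_w.$$

Part 1 is immediate. Part 3 holds because $3/(1-\eta)^3<5$.

For part 2, replace $b_\omega$ by $\eta\nu_\omega$, at a cost $o(1)$, and use the first formula in (2.1). The mixture has $(1-\eta)S_i^q+\eta S_i$ in place of $S_i$, where $S_i^q$ refers to $q=q_{\omega,w}$. Under $q$, the function $S_i^q$ has mean zero and $S_i=S_i(w_i)+O(h)$. Under $\nu_\omega$, we have $S_i^q=\mathrm{sgn}(y_i-w_i)$ outside a set of mass $O(h)$. Therefore

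$$\rho(\nu_{\omega,t})=(1-\eta)^3R'+H+o(1)=R_K(\omega)+o(1).$$

The statement about copulae follows from $\|\nu_{\omega,t}-q\|_1\le2\eta$ and $|c_{\omega,w}-c^K_\omega|\le39d\eta$.

For part 4, let $\tilde S_i$ refer to $\nu_{\omega,t}$. Since $\beta_{w'}^{ab}$ has zero marginals, (2.2) gives, for any $w'$,

$$\int\psi_{ij}^{\omega,t}\beta_{w'}^{ab}=3\int\big(\tilde S_i-\tilde S_i(w_i')\big)\big(\tilde S_j-\tilde S_j(w_j')\big)\,\beta_{w'}^{ab}.$$

If $w'=w$, then $\tilde S_i=(1-\eta)(2G(z_i)-1)+\text{const}+O(h)$ on the support of $\beta_w^{ab}$. The integral is then $\int\varphi_{ij}\varphi_{ab}+O(h)$, which proves the first inequality.

For general $w'$, the integral is bounded in modulus by a constant times $\tilde S_i(w_i'+h)-\tilde S_i(w_i')$. This difference has integral at most $2h$ over $w'_i$. As $\pi_\omega$ has a bounded density, the average over $w'=w_\omega(t')$ is $O(h)$. □

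## 4. Continuous and analytic specifications

We shall run through the loop of Lemma 3 with phase $t=m\sum_{k\in K}x_k$, for a large integer $m$. Conditioning on $X_K$ reveals the phase. Conditioning on a set that misses one variable of $K$ averages it out. This gives an approximate solution. To make it exact, we need perturbations that alter the correlations given $X_K$ by an arbitrary function of $x_K$, while hardly affecting earlier sets.

Write $\Phi_L(p)(x_L)=\rho(p_{|x_L})$. By (2.1), its $ij$ entry is

$$p_L(x_L)^{-3}\iiint k_{ij}(u,v,w)\,p(x_L,u)\,p(x_L,v)\,p(x_L,w)\,du\,dv\,dw.\tag{4.1}$$

The derivative of this entry in the direction $f$ is $\int\Psi_L^{ij}f\,dx_{L^c}$, where

$$\Psi_L^{ij}(x)=\psi_{ij}^{\,p_{|x_L}}(x_{L^c})\big/p_L(x_L).$$

**Definition 3** (corrector). A *corrector* for $K$ consists of an integer $m\ge2$ and continuous functions $B^{ab}$ on $Q_N$, one for each pair in $K^c$, such that each $B^{ab}(x_K,\cdot)$ has zero one-dimensional marginals.

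For $J\subset K$ and $s\in Q_J$, let $x^{J,s}$ be obtained from $x$ by replacing $x_k$ with $(1-1/m)x_k+s_k/m$ for each $k\in J$. Put $M_Jf(x)=\int f(x^{J,s})\,ds$ and $M_k=M_{\{k\}}$. For functions $\theta=(\theta_{ab})$ of $x_K$, define

$$D_K\theta=\prod_{k\in K}(1-M_k)\sum_{ab}\theta_{ab}B^{ab}=\sum_{J\subset K}(-1)^{\#J}M_J\sum_{ab}\theta_{ab}B^{ab}.$$

Adding $D_K\theta$ to a density does not change its one-dimensional marginals. The adjoint of $M_k$, acting on the $k$th variable, is

$$M_k^*f(y)=m\int_0^11\{0\le y-(1-1/m)x\le1/m\}\,f(x)\,dx.$$

It has norm at most 2 for the uniform norm. For $1/m\le y\le1-1/m$, it equals $m/(m-1)$ times the average of $f$ over an interval of length $1/(m-1)$ containing $y$. Hence, for continuous $f$ on $Q_N$,

$$\int|(1-M_k^*)f|\,dx_k\to0\quad\text{uniformly as }m\to\infty.\tag{4.2}$$

**Lemma 4.** *There is a constant $\Lambda$ with the following property. For every $\varepsilon>0$ there are a positive polynomial copula density $p$ and a polynomial corrector for each $K$ such that, at all points and for all pairs $ij$:*

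(A) *$|\Phi_K(p)-R_K|<\varepsilon$, and the copula of $p_{|x_K}$ is at distance less than $C_n\eta$ from that of $c^K_{x_K}$.*

(B) $\displaystyle\sum_{J\subset K}\sum_{ab}M_J|B^{ab}|<\Lambda|p|.$

(C) $\displaystyle\sum_{ab}\Big|\int\Psi_K^{ij}B^{ab}\,dx_{K^c}-1_{ij=ab}\Big|+\sum_{ab}\sum_{\emptyset\ne J\subset K}\int\Big|\int\Psi_K^{ij}(x)B^{ab}(x^{J,s})\,dx_{K^c}\Big|\,ds<\varepsilon.$

(D) *For each $L$ before $K$ and each $k\in K\setminus L$,*

$$2^n\Big(\sup\sum_{ab}|B^{ab}|\Big)\int|(1-M_k^*)\Psi_L^{ij}|\,dx_{L^c}<\varepsilon.$$

*Here $B^{ab}$ and $M_J$ belong to the corrector for $K$.*

Proof: Put $\Lambda_r=2^n(6d/\alpha)(3/\eta)^r$. By induction on $r$, we construct a positive continuous copula density, and continuous correctors, that satisfy the conditions for $K_0,\dots,K_r$ with $\Lambda_r$ in (B).

For $r=0$ take $p=c^\emptyset$ and $B^{ab}=\varphi_{ab}$. The left side of (C) is zero by (2.2), and the other conditions are clear.

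Now let $p$ be the density at stage $r-1$, and let $K=K_r$. Apply Lemma 3 to $\nu_{x_K}=p_{|x_K}$, with $\varepsilon/2^n$ in place of $\varepsilon$. With $t_m=m\sum_{k\in K}x_k$, define

$$\tilde p(x)=p_K(x_K)\,\nu_{x_K,t_m}(x_{K^c}),\qquad B^{ab}(x)=p_K(x_K)\,\beta^{ab}_{x_K,t_m}(x_{K^c}),$$

and use the same $m$ in the corrector. We let $m\to\infty$.

The loop is continuous and has average $p_{|x_K}$. So for $k\in K$ and continuous $f$, the integral $\int f(\tilde p-p)\,dx_k$ tends to zero uniformly in the other variables. Consequently, if $L\not\supset K$, then $\tilde p_L\to p_L$ uniformly, and $\tilde p_{|x_L}\to p_{|x_L}$ weakly, uniformly in $x_L$. Also $\tilde p_K=p_K$. In particular every one-dimensional marginal $\tilde p_i$ tends uniformly to 1. Thus

$$p'=\tilde p-\sum_i(\tilde p_i-1)$$

has uniform marginals, and $p'-\tilde p\to0$ uniformly. For large $m$ we have $p'\ge(\eta/3)p$. We check the conditions for $p'$.

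Consider first the earlier sets. Their correctors are fixed, and their conditional copulae and their functions $\Phi_L$ and $\Psi_L$ converge uniformly to those of $p$. So the strict inequalities (A), (C) and (D) persist. Condition (B) persists with $\Lambda_r$, because $p\le(3/\eta)p'$.

Now consider $K$ itself. Condition (A) follows from Lemma 3(2). If $J\ne\emptyset$ and $s$ is uniform on $Q_J$, then $x^{J,s}$ is within $1/m$ of $x$, and its phase is uniform modulo one. By Lemma 3(1) and 3(3), the left side of (B) is therefore at most

$$(5d/\alpha)\big(\tilde p+(2^n-1)p\big)+o(1)<\Lambda_1p'.$$

For the same reason, the terms of (C) are, up to $o(1)$, those estimated in Lemma 3(4). Finally, $\sup|B^{ab}|$ stays bounded as $m\to\infty$. So (D) follows from (4.2) and the uniform convergence of $\Psi_L$.

This completes the induction, with $\Lambda=\Lambda_\ell$. Keeping the integers $m$ fixed, approximate the density and the correctors uniformly by polynomials. Subtract the small polynomial errors in their marginals. All the strict inequalities persist. □

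By *analytic on $Q_K$* we mean real analytic on a neighbourhood of $Q_K$.

**Theorem 1.** *A continuous (respectively analytic) full specification is realised by a strictly positive continuous (respectively analytic) copula density on $Q_N$ if and only if $R_K(x_K)\in\mathcal S^\circ_{K^c}$ for all $K$ and $x_K$.*

*Suppose this holds. Let $\delta>0$, and for each $K$ let $C_{K,x_K}$ be a continuous family of copulae with rank correlations $R_K(x_K)$. Then the density can be chosen so that its conditional copula given $X_K=x_K$ is within $\delta$ of $C_{K,x_K}$, for all $K$ and $x_K$.*

Proof: Necessity follows from Lemma 1 and continuity. For sufficiency, take $p$ and the correctors from Lemma 4, with $\varepsilon<1$ to be chosen.

In the continuous case put $U=[0,1]$. In the analytic case let $U$ be a thin closed convex neighbourhood of $[0,1]$ in $\mathbb C$, symmetric about the real axis. All integrations remain over real variables, and the remaining variables range over $U$. By convexity, $x^{J,s}\in U^N$ whenever $x\in U^N$.

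Once $\varepsilon$ is fixed, the first inequality in (A) and the inequalities (B)–(D) are finitely many strict inequalities between continuous functions. They therefore hold on $U$ if it is thin enough. Likewise we may assume that

$$\int|p|\,dx_{L^c}\le2|p_L|,\qquad\int|\Psi^{ij}_L|\,|p|\,dx_{L^c}\le13.\tag{4.3}$$

Let $\mathcal H$ be the Banach space of families $\theta=(\theta_K)$, with the supremum norm. Here $\theta_K=(\theta_{K,ab})$ consists of continuous complex functions on $U^K$, required in the analytic case to be holomorphic in the interior. Define

$$p_\theta=p+\sum_KD_K\theta_K,\qquad F(\theta)=\big(\Phi_L(p_\theta)-R_L\big)_L\in\mathcal H.$$

By (B),

$$|p_\theta-p|\le(\ell+1)\Lambda\|\theta\|\,|p|.\tag{4.4}$$

Put $r_0=1/(4(\ell+1)\Lambda)$. If $\|\theta\|\le r_0$, then (4.3) and (4.4) give $|(p_\theta)_L|\ge\frac14\int|p|\,dx_{L^c}$. So (4.1) is bounded by $3\cdot5^3$. Thus $F$ is holomorphic and bounded by an absolute constant on this ball. By Cauchy's estimates, its second derivative on the ball of radius $r_0/2$ has a bound that does not depend on $\varepsilon$. By (A), $\|F(0)\|\le\varepsilon$.

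The derivative $T=F'(0)$ has blocks $T_{LK}\theta_K=\int\Psi_L\,D_K\theta_K\,dx_{L^c}$. They satisfy the following bounds.

- $\|T_{KK}-\mathrm{Id}\|\le\varepsilon$, by (C).
- $\|T_{LK}\|\le\varepsilon$ if $L$ comes before $K$. Indeed, choose $k\in K\setminus L$, move the factor $1-M_k$ onto $\Psi_L$ as its adjoint, and use (D).
- $\|T_{LK}\|\le13\Lambda$ in all cases, by (B) and (4.3).

So $T$ is within $(\ell+1)\varepsilon$ of a block triangular operator with identity diagonal and other blocks bounded by $13\Lambda$. For small $\varepsilon$ it is invertible, with $\|T^{-1}\|\le\Lambda'$, where $\Lambda'$ does not depend on $\varepsilon$.

It follows that, for small $\varepsilon$, the map $\theta\mapsto\theta-T^{-1}F(\theta)$ is a contraction of the ball of radius $2\Lambda'\varepsilon$. Its fixed point satisfies $F(\theta)=0$. The map commutes with complex conjugation, so the fixed point is real at real arguments. The function $p_\theta$ has uniform marginals and the required regularity, and it is positive by (4.4).

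For the last statement, take the reference copulae within $\delta/2$ of the $C_{K,x_K}$, and then take $\eta$ with $C_n\eta<\delta/4$. By (4.4), the final correction moves each conditional copula by $O(\varepsilon)$. □

Remark: The case $K=\emptyset$ is included. So the unconditional copula can be kept as close as we like to a given one, whatever is specified for the other sets. One cannot take $\delta=0$, since the unconditional copula determines all the others.

## 5. Measurable specifications

The functions allowed in [1] are only measurable. Their values may also approach the boundary of $\mathcal S_{K^c}$, so the uniform estimates above are not available. We replace the contraction by an infinite sequence of smaller and smaller oscillations.

Let $\gamma(\nu)$ be the least eigenvalue of the matrix $\Gamma(\nu)=(\int\psi_{ij}^\nu\psi_{ab}^\nu\,d\nu)$. Like $\rho$, it depends only on the copula of $\nu$, is weakly continuous, and is Lipschitz in $L^1$. Let $C\ge1$ be a Lipschitz constant for both. If $\nu$ is a positive copula density, then (2.2) shows that the $\psi^\nu_{ij}$ are linearly independent, so $\gamma(\nu)>0$. In this section $\eta$ is a new small parameter.

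**Lemma 5.** *There is $\zeta\in(0,1/10]$, depending only on $n$, with the following property. Suppose that $0<\kappa\le1$, $\gamma(\nu)\ge\kappa$, $0<\eta\le\zeta\kappa$ and $|R-\rho(\nu)|\le\zeta\eta\kappa$. Then there is a density $\nu^0$, depending measurably on $\nu$ and $R$, with*

$$|\nu^0-\nu|\le\eta\nu,\qquad\rho(\nu^0)=R,\qquad\gamma(\nu^0)\ge\kappa/2.$$

Proof: Try $\nu^0=(1+\theta\cdot\psi^\nu)\nu$. Then $\rho(\nu^0)=\rho(\nu)+\Gamma\theta+P(\theta)$, where $P$ has only quadratic and cubic terms, with bounded coefficients. If $\zeta$ is small, then $\theta\mapsto\Gamma^{-1}(R-\rho(\nu)-P(\theta))$ is a contraction of the Euclidean ball of radius $\eta/(12d)$. Also $C\eta\le\kappa/2$. Take the fixed point. □

Fix a full specification with $R_K\in\mathcal S^\circ_{K^c}$ almost everywhere. Apply Lemma 2 to an increasing sequence of compact sets exhausting $\mathcal S_{K^c}^\circ$. This gives positive copula densities $c^K_{x_K}$, measurable in $x_K$, with rank correlations $R_K(x_K)$. Put $\gamma_K(x_K)=\gamma(c^K_{x_K})>0$.

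Call $p$ *admissible* if it is an almost everywhere positive copula density with $\rho(p)=R_\emptyset$. For $E\subset Q_N$ write $|E|_p=\int_E(1+p)\,dx$. Define the bad set

$$E_K(p;a,b)=\big\{x:\ \gamma(p_{|x_K})\le a\ \text{ or }\ |\rho(p_{|x_K})-R_K(x_K)|\ge b\big\}.$$

**Lemma 6.** *Let $p$ be admissible, $K\ne\emptyset$, $0<\kappa\le1$ and $0<\eta\le\zeta\kappa$. Let $0<\kappa'<\kappa/2$ and $\varepsilon'>0$. Suppose that*

$$|E_K(p;\kappa,\zeta\eta\kappa)|_p<\tau,\qquad|\{\gamma_K\le\kappa'\}|_p<\tau'.$$

*Then there is a sequence of admissible densities $p^m$ such that:*

1. *$\int_Ep^m\to\int_Ep$ for every measurable $E$.*
2. *$\limsup|E_K(p^m;\kappa',\varepsilon')|_{p^m}<\tau'$.*
3. *If $L\not\supset K$, then $\limsup|E_L(p^m;a,b)|_{p^m}\le|E_L(p;a,b)|_p$ for all $a,b$.*
4. *Outside sets $Z_m$ with $\limsup|Z_m|_{p^m}<\tau+4\eta$, we have $|p^m-p|\le2\eta p$, and $\|p^m_{|x_L}-p_{|x_L}\|_1\le3\eta$ for all $L\supset K$.*

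Proof: We first write each $\nu=p_{|x_K}$ as a finite mixture $\sum_j\lambda_j\nu^j$ of positive densities, measurably in $x_K$. Off $E_K(p;\kappa,\zeta\eta\kappa)$, take $\nu^0$ from Lemma 5 with $R=R_K(x_K)$, and put $\lambda_0=1-2\eta$. On that set, take $\nu^0=\nu$ and $\lambda_0=0$. In both cases the remainder $f=\nu-\lambda_0\nu^0$ is positive.

Divide $Q_{K^c}$ into cubes of side $h'$. For the cube with lower corner $w$, let $a_w$ be its $f$-mass. Let $q_w$ be $a_w$ times the copy of $c^K_{x_K}$ rescaled to $w+[0,h]^{K^c}$. As $h'\to0$, the sum $\sum q_w$ tends in $L^1$ to the convolution of $f$ with the rescaled copula. This in turn tends to $f$ as $h\to0$. Split $f$ into the positive pieces

$$f_w=f\,\frac{q_w+ha_w}{\sum_v(q_v+ha_v)}.$$

They satisfy $\sum\|f_w-q_w\|_1\le\|f-\sum q_w\|_1+2h$. These pieces are the $\lambda_j\nu^j$ for $j\ge1$.

Call $\nu^j$ bad if $\gamma(\nu^j)\le\kappa'$ or $|\rho(\nu^j)-R_K(x_K)|\ge\varepsilon'$. If $\gamma_K(x_K)>\kappa'$, the total weight of the bad components tends to zero in the iterated limit. By Fatou's lemma we can fix $h$ and $h'$ so that

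$$\int(1+p_K)\sum_{j\text{ bad}}\lambda_j\,dx_K<\tau'.\tag{5.1}$$

Now divide $[0,1)$ into consecutive intervals of lengths $\lambda_j(x_K)$. Let $j_m(x_K)$ index the one containing the fractional part of $m\sum_{k\in K}x_k$, and put $\tilde p^m=p_K\nu^{j_m}$. These densities lie between the positive function $\min_jp_K\nu^j$ and the integrable function $\sum_jp_K\nu^j$.

As a function of any one $x_k$ with $k\in K$, the indicator of $\{j_m=j\}$ converges weak-$*$ to $\lambda_j$. This is clear for constant interval endpoints, and follows in general by approximating the endpoints with simple functions.

Hence part 1 holds for $\tilde p^m$, and so does part 2, by (5.1). If $L\not\supset K$, then for almost every $x_L$ we have $\tilde p^m_L\to p_L$ and $\tilde p^m_{|x_L}\to p_{|x_L}$ weakly. The complement of a bad set is defined by strict inequalities, so part 3 follows by dominated convergence. Finally,

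$$|\{j_m\ne0\}|_{\tilde p^m}\to\int(1+p_K)(1-\lambda_0)\,dx_K<\tau+4\eta.$$

On $\{j_m=0\}$, part 4 holds with the better constants $\eta$ and $2\eta$.

It remains to restore admissibility. We have $\tilde p_i^m\to1$ in $L^1$, and $\rho(\tilde p^m)\to R_\emptyset$. Keep each $X_i$ with probability $\min(1,1/\tilde p^m_i(X_i))$. Otherwise redraw it independently from the density proportional to $(1-\tilde p_i^m)_+$. The result is a copula density whose rank correlations tend to $R_\emptyset$. As $R_\emptyset$ is an interior point, mixing in a vanishing weight of a suitable positive copula density makes them exact.

This gives admissible $p^m$ with $\|p^m-\tilde p^m\|_1\to0$. Pass to a subsequence along which these norms are summable. The $p^m$ are then dominated by an integrable function. Moreover $p^m-\tilde p^m\to0$ almost everywhere, and in $L^1$ on almost every fibre. So parts 1–4 carry over to $p^m$. □

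**Theorem 2.** *A full specification is realised by an almost everywhere positive copula density if and only if $R_K(x_K)\in\mathcal S^\circ_{K^c}$ for every $K$ and almost every $x_K$.*

Proof: Necessity is Lemma 1. For sufficiency put $\xi=\zeta/(9C)$. For $0<\tau\le3$, call an admissible $p$ *$\tau$-good* if, for some $\kappa\in(0,1]$,

$$|E_K(p;\kappa,\tau(\xi\kappa)^{\ell+1})|_p<\tau\quad\text{for all }K\ne\emptyset.$$

Every admissible density is 3-good.

We claim that if $p$ is $\tau$-good, then for any $\tau'\in(0,3]$ there is a $\tau'$-good $p'$ with two properties. First, $\|p'-p\|_1\le C'\tau$. Second, $p'\ge(1-C'\tau)p$ outside a set of Lebesgue measure at most $C'\tau$. Here $C'$ depends only on $n$.

To prove the claim, choose $\kappa'<\kappa/4$ with $|\{\gamma_K\le\kappa'\}|_p<\tau'$ for all $K\neq\emptyset$. Put

$$\varepsilon'=\tau'(\xi\kappa')^{\ell+1},\qquad\varepsilon_s=\tau(\xi\kappa)^{\ell+2-s},\qquad\eta_s=\frac{2\varepsilon_s}{\zeta\kappa}.$$

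For $1\le s\le\ell$ these satisfy

$$\varepsilon_s+4C\eta_s\le\varepsilon_{s+1}\le\kappa/2,\qquad\eta_s\le\min(\tau,\zeta\kappa/2).$$

Apply Lemma 6 to $K_1,\dots,K_\ell$ in turn, using $\kappa/2$ and $\eta_s$ at step $s$, and taking $m$ large each time. Before step $s$, the current density $q$ satisfies

$$|E_{K_r}(q;\kappa',\varepsilon')|_q<\tau'\quad(1\le r<s),\qquad|E_{K_r}(q;\kappa-\varepsilon_s,\varepsilon_s)|_q<6^{s-1}\tau\quad(r\ge s).$$

Indeed, part 1 of the lemma preserves the condition on $\kappa'$. Parts 2 and 3 maintain the first family of inequalities. The second is maintained by part 3 when $K_r\not\supset K_s$, and by parts 1 and 4 when $K_r\supset K_s$.

So the final density is $\tau'$-good. By part 4, step $s$ changes the density by at most $4\eta_s+2|Z_m|_{p^m}$ in $L^1$. Off $Z_m$, it multiplies the density by at least $1-2\eta_s$. This proves the claim.

Iterating gives $2^{-r}$-good densities $p^{(r)}$ whose successive $L^1$ distances are summable. Their limit $p$ is a copula density with $\rho(p)=R_\emptyset$. By the Borel–Cantelli lemma, $p$ is positive almost everywhere, and almost every point lies in only finitely many of the bad sets. For almost every $x_K$ the conditional densities converge in $L^1$. Hence $\rho(p_{|x_K})=R_K(x_K)$ almost everywhere. □

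## 6. Consistent vines

**Definition 4** (constraint set). A *constraint set* $\mathcal C$ is any set of triples $e=(i,j|K)$, where $\{i,j\}$ is a pair in $K^c$. For each $K$, the pairs with $(i,j|K)\in\mathcal C$ form a graph $\mathcal G_K$. A *specification* on $\mathcal C$ assigns to each $e$ a measurable function $r_e:Q_K\to(-1,1)$. A distribution with uniform marginals realises it if, for each $e$, the rank correlation of $X_i$ and $X_j$ given $X_K$ is almost surely $r_e(X_K)$.

Every vine in the general sense of [1] whose conditioned sets are singletons gives a constraint set. So does any union of regular vines.

**Corollary 1.** *Let $\mathcal C$ be a constraint set.*

1. *A specification is realised by an almost everywhere positive density if and only if, for each $K$ and almost every $x_K$, the values on $\mathcal G_K$ can be completed to an element of $\mathcal S^\circ_{K^c}$.*
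2. *If no $\mathcal G_K$ contains a cycle, then every specification is realised by such a density. Continuous or analytic specifications are realised by strictly positive densities of the same regularity.*
3. *If some $\mathcal G_K$ contains a cycle, then some constant specification is realised by no distribution at all.*

Proof: For part 1, complete the values by the first admissible choice in a fixed list of the rational vectors. This is measurable, so Theorem 2 applies.

For part 2, complete the values on $\mathcal G_K$ by those of the Markov tree with normal copulae. An edge has normal correlation $2\sin(\pi r_e/6)$, and these correlations multiply along paths. The completion is thus an analytic function of the $r_e$. It lies in $\mathcal S^\circ_{K^c}$ by Lemma 1. Now apply Theorem 1 or Theorem 2.

For part 3, put $-(1-s)$ on one edge of the cycle and $1-s$ on the others. The standardized conditional ranks must then be at $L^2$ distance $\sqrt{4-2s}$ across the first edge, and $\sqrt{2s}$ across each of the others. For small $s$ this violates the triangle inequality. □

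The largest number of correlations that can be specified freely is therefore

$$\sum_K(n-\#K-1)=(n-2)2^{n-1}+1.$$

For $n=10$ this is 4097, against 45 for a regular vine.

**Example 1.** Let $n\le9$. For each $K$, choose any positive definite correlation matrix on $K^c$. By [3] and Theorem 1, a single positive analytic density has all of these as its constant conditional rank correlation matrices. This includes the example in the Introduction.

## 7. Minimum information

The information of a copula density relative to the independent distribution is $I(p)=\int p\log p$. Distributions without a density have infinite information. For a specification $r$, let $\mathcal I(r)$ be the infimum of the information over its realisations, and put $\|r\|=\max_e\sup|r_e|$. By Corollary 1, $\mathcal I(r)$ is finite if $r$ is continuous and no $\mathcal G_K$ has a cycle.

For $e=(i,j|K)$ write $P_e=\{i,j\}$, $K_e=K$, $A_e=P_e\cup K$ and $\varphi_e=\varphi_{ij}$. Let $\psi_e^p(x)$ be the influence function of $\rho_{ij}$ at $p_{|x_K}$, and let $\Phi_e(p)$ be the $ij$ entry of $\Phi_K(p)$.

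**Definition 5** (separated constraint set). Distinct constraints $e$ and $f$ *overlap* if $P_e\subset A_f$ and $P_f\subset A_e$. A constraint set is *separated* if no two of its members overlap.

**Theorem 3.** *Let $\mathcal C$ be a constraint set.*

1. *If $\mathcal C$ is separated, there is $\varepsilon>0$ such that every measurable specification with $\|r\|<\varepsilon$ has a unique minimum information realisation. Its density satisfies*

$$\log p=a_0+\sum_ia_i(x_i)+\sum_e\theta_e(x_{K_e})\,\psi_e^p(x)\tag{7.1}$$

*with bounded $a_i$ and $\theta_e$, and*

$$\mathcal I(r)=\tfrac12\sum_e\int r_e^2+O(\|r\|^3).$$

2. *If $\mathcal C$ is not separated, there are polynomials $r_e$ with $\|r\|\le3$ such that $\mathcal I(tr)\ge t/360$ for $0<t\le1/4$.*

Proof: For part 1, put $p=e^h$ and consider the equations

$$h-a_0-\sum a_i-\sum\theta_e\psi_e^p=0,\qquad\int p=1,\qquad p_i-\int p=0,\qquad\Phi_e(p)=r_e.$$

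The unknowns are a constant $a_0$ and functions $h,a_i,\theta_e$ in $L^\infty$, with each $a_i$ of mean zero. The left sides are smooth near the origin, which is a solution for $r=0$. Their derivative there is

$$(h,a_0,a,\theta)\mapsto\Big(h-a_0-\sum a_i-\sum\theta_e\varphi_e,\ \ \int h,\ \ h_i-\int h,\ \ \int h\,\varphi_e\,dx_{K_e^c}\Big).$$

If $e\ne f$, separation gives a variable in $P_e\setminus A_f$ or in $P_f\setminus A_e$. It occurs in $\theta_f\varphi_f\varphi_e$ only through a single factor $\varphi$, so

$$\int\theta_f\varphi_f\varphi_e\,dx_{K_e^c}=0.\tag{7.2}$$

Use the first component of the derivative to eliminate $h$. By (7.2), the remaining components then determine $a_0$, $a_i$ and $\theta_e$ directly. So the derivative is invertible.

The inverse function theorem gives a solution of size $O(\|r\|)$, with $h=\sum r_e\varphi_e+O(\|r\|^2)$. Since $I(p)=\int(he^h-e^h+1)$, the stated expansion holds for $I(p)$ by (7.2).

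Now let $q$ be any realisation with finite information, and write $I(q|p)$ for relative information. As $p$ and $q$ have the same marginals, and $\int\theta_e\psi_e^p\,p=0$,

$$I(q)-I(p)=I(q|p)+\sum_e\int\theta_e\psi_e^p\,q.$$

Given $X_{K_e}$, the two conditional laws have the same rank correlation for the pair $P_e$. So (2.3), Pinsker's inequality and the chain rule give

$$\Big|\int\theta_e\psi_e^p\,q\Big|\le15\|\theta_e\|_\infty\int q_{K_e}\,\|q_{|x_{K_e}}-p_{|x_{K_e}}\|_1^2\,dx_{K_e}\le30\|\theta_e\|_\infty I(q|p).$$

For small $\|r\|$ we have $30\sum\|\theta_e\|_\infty\le\frac12$. Then $I(q)\ge I(p)+\frac12I(q|p)$, so $p$ is the unique minimizer.

For part 2, let $e$ and $f$ overlap, and put $\chi=\prod_{k\in P_e\cup P_f}\varphi(x_k)$. Then $\chi=\chi_e\varphi_e=\chi_f\varphi_f$. Here $\chi_e$ is a product of at most two factors $\varphi(x_k)$ with $k\in K_e$, and similarly for $\chi_f$. Take $r_e=\chi_e$, and let all the other functions be zero.

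Let $q$ realise $tr$. Apply (2.3) with $\nu$ uniform and $\nu'$ a conditional density of $q$. As above, this gives

$$\Big|\int\chi q-t\int\chi_e^2\,q\Big|\le90I(q),\qquad\Big|\int\chi q\Big|\le90I(q).$$

The first inequality comes from the constraint $e$ and the second from $f$. Since $\int\chi_e^2=1$ and $\chi_e^2\le9$,

$$180\,I(q)\ge t\int\chi_e^2\,q\ge t\big(1-9\sqrt{2I(q)}\big).$$

If $I(q)\le1/648$, this gives $I(q)\ge t/360$. Otherwise $I(q)>1/648>t/360$. □

Remark: A separated set has at most one constraint for each pair, so at most $\binom n2$ members. Regular vines are separated. Indeed, with the copula densities $1+r_e\varphi_e$, the Information Decomposition Theorem of [1] gives $\mathcal I(r)=O(\|r\|^2)$, which rules out part 2. The number $\binom n2$ is thus the limit for specification at quadratic cost in information.

Theorem 12 of [1] asserts that, on a regular vine, the minimum is attained by taking the minimum information copula on every edge. For constant correlations this follows from the information decomposition. For non-constant correlations it can fail, because the copula on a lower edge changes the weights with which the information on a higher edge is averaged.

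**Example 2.** Take the regular vine whose first tree is the path $1,2,3,4$. Let $O$ be the event that $X_2$ and $X_3$ lie on the same side of $\frac12$. Specify $r_{14|23}=r\,1_O$, with $0<r<1$, and zero on the other five edges. Let $I_r>0$ be the information of the minimum information copula with rank correlation $r$.

In the edge-by-edge construction, $X_2$ and $X_3$ are independent. Given them, $(X_1,X_4)$ has that copula on $O$ and the independent copula elsewhere. The information is $I_r/2$.

Now put $\sigma(u)=\mathrm{sgn}(u-\frac12)-\frac{\sqrt3}2\varphi(u)$, which is orthogonal to $1$ and to $\varphi$. Give $(X_2,X_3)$ the density $1-s\sigma(x_2)\sigma(x_3)$, and keep the conditional law of $(X_1,X_4)$. Then $r_{23}=0$, and each of $X_1$ and $X_4$ is still independent of $(X_2,X_3)$. So all six constraints hold. The information is

$$I_r\Big(\frac12-\frac s{32}\Big)+O(s^2),$$

which is less than $I_r/2$ for small $s>0$. For small $r$, the true minimizer is the one given by (7.1).

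## 8. Conclusions

For distributions with a positive density, the consistency of conditional rank correlations can be checked one conditioning set at a time, and one conditioning value at a time. Neither the proximity condition nor any other relation between conditioning sets is needed. Bounds that link assessments made under different conditioning sets must therefore come from further modelling assumptions, such as normal copulae or limited information.

The densities constructed here oscillate rapidly, and we make no claim that they are convenient to sample. Theorem 3 shows that some extra information is unavoidable once constraints overlap. For separated constraints it identifies the least informative distribution, but only under weak dependence. Minimum information for strong non-constant specifications, and consistency for matrices on the boundary of $\mathcal S_A$, are not settled here.
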